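# How many components does a recursive estimator with Markovian jumps need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Hjalmarsson let a recursive estimator jump at random among $M$ disjoint compact sets, and used the jumps to estimate a real non-minimum phase (NMP) zero. This paper determines how small $M$ can be. The plant is an FIR system with at most $d$ zeros, an odd number of which lie in a known real NMP interval. The estimator may have any dimension, any input and any continuous output map, provided that it follows a mean ODE. In the small-gain limit, it must settle near a zero in bounded ODE time, uniformly over a sufficiently large compact class of plants. If one estimator must do this at every tolerance, the least number of components is exactly $\lceil d/2\rceil$. If the tolerance is fixed in advance, two components suffice for every $d$, and one does not when $d\ge3$ and the tolerance is small. Both constructions also converge almost surely to an exact zero. The second rests on a selection theorem: two continuous functionals suffice to locate a sign change of a polynomial of any degree to a prescribed accuracy.

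*Keywords:* Recursive estimation; Markovian jumps; Non-minimum phase zeros; Topological complexity; Continuous selections

## 1. Introduction

Recursive estimators of Robbins–Monro type [2] are commonly analyzed through an associated ODE (ordinary differential equation), and are kept in a compact set by resetting (see [3–5]). Huang and Hjalmarsson [1] replaced this set by $M$ disjoint components, each with its own reset point. When the estimate leaves a component, a Markov chain chooses the next one. They gave conditions for almost sure convergence, and used the jumps to relax the knowledge of signs required by the adaptive NMP zero estimator of [6].

Components can thus be traded for prior knowledge, and this paper asks how far the trade can go. Suppose that an interval is known to contain an odd number of zeros, but that their number, their multiplicities and the sign of the plant gain are unknown. Any one of these zeros is an acceptable answer. As the plant varies, the zero being tracked may collide with another and leave the real axis, so an estimator can linger where there is no zero. We show that excluding such delays at every tolerance takes exactly $\lceil d/2\rceil$ components for FIR (finite impulse response) plants with at most $d$ zeros. Excluding them at one prescribed tolerance, however small, takes only two. The precise assumptions are given in Section 2.

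Topological obstructions are known in data analysis [10] and in feedback stabilization [11]. The closest work concerns root finding. Smale [7] introduced the idea, used below, of bounding the number of branches of an algorithm by the number of sets needed to choose roots continuously. For complex polynomials this number grows with the degree, even when approximate roots are accepted [7,8].

For approximate real roots of real polynomials of odd degree $d$, Vassiliev [9] states a lower bound growing like $\log_2 d$. We obtain the sharp value $(d+1)/2$ for exact roots on closed sets. For approximate roots, however, Theorem 4.1 covers any bounded family of monic polynomials of odd degree by two open sets. **This conflicts with the statement of [9] as recalled here.** That statement is quoted from memory, its proof has not been examined, and nothing below depends on it. Theorem 4.1 is therefore proved from first principles. Its correction step adapts Moore's filling argument for simplicial groups, in the cosimplicial form found in [12, Ch. X].

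## 2. Recursive zero estimators with Markovian jumps

Fix $d\ge1$, put $k=\lceil d/2\rceil$, and consider the plant
$$
y_n=\sum_{i=0}^d\theta_i u_{n-1-i}+e_n,\qquad p_\theta(w)=\sum_{i=0}^d\theta_iw^i,
$$
where $\{e_n\}$ is zero-mean Gaussian white noise. Its transfer function is $z^{-1}p_\theta(z^{-1})$. Fix $I=[a,b]\subset(-1,1)$. A root $w\in I$ of $p_\theta$ represents the real NMP zero $z=1/w$, with $w=0$ standing for a zero at infinity. Let
$$
Z(\theta)=\{w\in I:p_\theta(w)=0\},\qquad
\mathcal P_d=\{\theta\in\mathbb R^{d+1}:p_\theta(a)p_\theta(b)<0\}.
$$
We identify $\theta$ with $p_\theta$. The plant belongs to a known compact set $\Theta\subset\mathcal P_d$. Call $\Theta$ *rich* if its interior contains $c_0(w-w_0)^{2k-1}$ for some $c_0\ne0$ and $w_0\in(a,b)$. For example, $\{|\theta|\le r,\ p_\theta(a)p_\theta(b)\le-1/r\}$ is rich for all large $r$.

As in [1], an estimator has pairwise disjoint, compact, connected components $D_1,\dots,D_M$ in a Euclidean space, and reset points $\xi_m\in\operatorname{int}D_m$. It starts at a reset point and computes
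$$
x_{n+1-}=x_n+\gamma_{n+1}H(x_n,\Phi_{n+1}),\tag{1}
$$
where $\Phi_{n+1}$ holds the observations. If $x_n$ and $x_{n+1-}$ both lie in $D_j$, then $x_{n+1}=x_{n+1-}$. If $x_n\in D_j$ and $x_{n+1-}\notin D_j$, the estimator jumps to $x_{n+1}=\xi_m$ with probability $p_{jm}$. A *run* lasts from the start or a jump until the next jump. The estimate of the root is $\hat w_n=\pi(x_n)$, where $\pi$ is continuous on $D=\bigcup_mD_m$. The input may depend on the estimates.

We use the gains
$$
\gamma_n=\frac1{n+N},\qquad N=1,2,\dots,
$$
and the rest of the design does not depend on $N$. An estimator is *admissible* if there is a continuous function $h$ on $D\times\Theta$ with the following two properties.

**(A1)** For all $\theta$, $m$ and $T$, the ODE
$$
\dot X=h(X,\theta),\qquad X(0)=\xi_m,\tag{2}
$$
has at most one solution on $[0,T]$ with values in $D_m$. It is denoted by $X_m(t;\theta)$.

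**(A2)** For all $\theta$ and $C$, as $N\to\infty$,
$$
\max_{n\le CN}\Big|\sum_{i<n}\gamma_{i+1}\big(H(x_i,\Phi_{i+1})-h(x_i,\theta)\big)\Big|\to0
\quad\text{in probability}.
$$

Condition (A2) is the usual averaging property of the ODE method (cf. [4]). No assumption is made about the equilibria of (2), and $H$ may be discontinuous.

**Definition 2.1.** The estimator *settles at tolerance* $\varepsilon>0$ if
$$
\lim_{C\to\infty}\ \limsup_{N\to\infty}\ \sup_{\theta\in\Theta}\
\mathbb P_\theta\Big\{\sup_{n\ge CN}\operatorname{dist}(\hat w_n,Z(\theta))>\varepsilon\Big\}=0.\tag{3}
$$

The mean dynamics need on the order of $N$ samples to move a fixed distance. Condition (3) asks that a plant-independent multiple of $N$ also be enough to find a zero and stay near it. In terms of the ODE time $t_n=\sum_{i\le n}\gamma_i$, it asks for a bounded transient.

## 3. Lower bounds: the ODE method

We begin with a fact about exact roots. The polynomials in the lemma are real and monic.

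**Lemma 3.1.** *Let $k\ge1$, and let $\varphi_1,\dots,\varphi_M$ be continuous real functions on a neighborhood of $w^{2k-1}$ among the polynomials of degree $2k-1$. Suppose that for every $p$ in this neighborhood, some $\varphi_m(p)$ is a root of $p$. Then at least $k$ of the functions vanish at $w^{2k-1}$.*

**Proof.** Polynomials close to $w^{2k-1}$ have all their roots close to $0$. After shrinking the neighborhood, we may therefore discard the functions that do not vanish at $w^{2k-1}$. It remains to show that $M\ge k$, which is clear for $k=1$.

Let $k\ge2$, assume the lemma for $k-1$, and suppose that $M\le k-1$. For small $r>0$, the path
$$
p_t=w^{2k-3}q_t,\qquad q_t(w)=w^2-trw+(1-t)r^2,\qquad 0\le t\le1,
$$
lies in the interior of the neighborhood. Let $J$ be the set of $t\in[0,1)$ such that $\varphi_m(p_t)=0$ for all $m$.

Suppose that $t<1$ and that no $\varphi_m(p_t)$ is a root of $q_t$. For $u$ of degree $2k-3$ close to $w^{2k-3}$, no $\varphi_m(uq_t)$ is a root of $q_t$ either, so one of them is a root of $u$. By the induction hypothesis, at least $k-1\ge M$ of the functions $u\mapsto\varphi_m(uq_t)$ vanish at $w^{2k-3}$. Hence $t\in J$.

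This observation gives $0\in J$, because $q_0$ has no real root. It also shows that $J$ is open in $[0,1)$, because $q_t(0)\ne0$ for $t<1$. Since $J$ is closed in $[0,1)$, it is all of $[0,1)$. By continuity, every $\varphi_m$ vanishes at $p_1=w^{2k-2}(w-r)$.

For $\eta>0$, the only real root of $(w^{2k-2}+\eta)(w-r)$ is $r$. Letting $\eta\downarrow0$ gives $\varphi_m(p_1)=r$ for some $m$, a contradiction. ∎

**Theorem 3.1.** *Let $\Theta$ be rich, and consider admissible estimators with any transition matrix.*

*(a) An estimator that settles at every tolerance has $M\ge\lceil d/2\rceil$.*

*(b) If $d\ge3$, there is $\varepsilon_0>0$, depending only on $\Theta$ and $I$, such that an estimator that settles at tolerance $\varepsilon_0$ has $M\ge2$.*

*Both statements remain true if the supremum in (3) is restricted to plants whose roots in $I$ are simple.*

**Proof.** We use the restricted supremum throughout. Step 1 transfers (3) to the ODE, and step 2 extracts continuous choices of roots. Steps 3 and 4 prove (a) and (b).

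*Step 1:* Suppose that the estimator settles at the tolerances in a finite or infinite list $\varepsilon_1>\varepsilon_2>\cdots$. Choose $C_j\ge1$ so that the upper limit in (3), for $\varepsilon_j$ and $C_j$, is less than $2^{-j-1}$. Put $T_j=1+\log(1+C_j)$. Let $B_m$ be the set of $\theta\in\Theta$ for which $X_m(t;\theta)$ exists in $D_m$ for all $t\ge0$ and
$$
\operatorname{dist}\big(\pi(X_m(t;\theta)),Z(\theta)\big)\le\varepsilon_j
\quad\text{for all }j\text{ and }t\ge T_j.\tag{4}
$$
The function $h$ is bounded and $Z$ has a closed graph. The Arzelà–Ascoli theorem and (A1) therefore show that $B_m$ is closed and that $X_m(t;\cdot)$ is continuous on it.

We claim that $\theta\in\bigcup_mB_m$ whenever its roots in $I$ are simple and
$$
\operatorname{dist}(\pi(\xi_m),Z(\theta))>\varepsilon_1\quad\text{for all }m.\tag{5}
$$
For each positive integer $J$, we can choose $N\ge J$ and a sample path such that:

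- the error is at most $\varepsilon_j$ for all $n\ge C_jN$, for every $j\le J$ in the list;
- the maximum in (A2), with $C=J$, is at most $1/J$.

Indeed, these events hold together with positive probability for large $N$. By (5), this path has no jump at a time $n\ge C_1N$. Its last run thus starts at a time $n_J<C_1N$, from a point $\xi_m$. Pass to a subsequence of $J$ along which $m$ is constant.

Set $X^J(t)=x_n$ for $t_n\le t_{n_J}+t<t_{n+1}$. Uniformly on bounded time intervals,
$$
X^J(t)=\xi_m+\int_0^th(X^J(s),\theta)\,ds+o(1).
$$
A further subsequence converges locally uniformly to a solution of (2) in $D_m$ on $[0,\infty)$. Since $t_n\le\log(1+n/N)$, times $t\ge T_j$ correspond to indices $n\ge C_jN$. The limit satisfies (4), which proves the claim.

*Step 2:* Suppose that $\varepsilon_j\to0$, and fix $\theta\in B_m$. Take $j$ so large that distinct points of $Z(\theta)$ are more than $5\varepsilon_j$ apart. For $\theta'\in B_m$ near $\theta$, the set $Z(\theta')$ lies within $\varepsilon_j$ of $Z(\theta)$.

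By (4), the curve $\pi(X_m(t;\theta'))$, $t\ge T_j$, stays in a single interval $[w-2\varepsilon_j,w+2\varepsilon_j]$ with $w\in Z(\theta)$. By continuity at time $T_j$, this interval is the same for all $\theta'$ near $\theta$. As $j$ can be arbitrarily large, the limit
$$
r_m(\theta)=\lim_{t\to\infty}\pi(X_m(t;\theta))\in Z(\theta)
$$
exists and is continuous on $B_m$.

*Step 3:* Move $w_0$ slightly, if necessary, so that it differs from every $\pi(\xi_m)$. Put $\varepsilon_1=\frac13\min_m|\pi(\xi_m)-w_0|$ and $\varepsilon_j=\varepsilon_1/j$.

Consider the plants $c_0p(w-w_0)$, where $p$ ranges over a small closed ball about $w^{2k-1}$ among the monic polynomials of that degree. They lie in $\Theta$ and satisfy (5), and those with simple roots are dense among them. The closed sets $B_m$ therefore cover this family. Extend the functions $r_m-w_0$ to the ball by Tietze's theorem. Lemma 3.1 gives $M\ge k$.

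*Step 4:* Let $k\ge2$ and $q(v)=v^{2k-1}-r^{2k-2}v$. Choose distinct points $w_1,w_2$ near $w_0$, and then a small $r<|w_1-w_2|/10$. The two families
$$
c_0\big(q(w-w_i)-\tau\big),\qquad |\tau|\le q(2r),\quad i=1,2,
$$
then lie in $\Theta$, and their real roots lie in $[w_i-2r,w_i+2r]\subset I$. Let $L$ be a Lipschitz constant of $q$ on $[-3r,3r]$. Choose $0<\varepsilon_0<r$ with $L\varepsilon_0<q(-r/2)$.

Suppose that $M=1$ and that the estimator settles at tolerance $\varepsilon_0$. Apply step 1 with this single tolerance. One of the two families satisfies (5), and so is contained in $B_1$. On that family, $\pi(X_1(T_1;\cdot))-w_i$ is a continuous function $v(\tau)$ within $\varepsilon_0$ of a root of $q-\tau$. In particular,
$$
|q(v(\tau))-\tau|\le L\varepsilon_0.\tag{6}
$$
At $\tau=\pm q(2r)$ the only real root is $\pm2r$, so $v$ passes from below $-r$ to above $r$. There are therefore $\tau'<\tau''$ with $v(\tau')=-r/2$ and $v(\tau'')=r/2$. But (6) gives $\tau'>0>\tau''$, a contradiction. ∎

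**Remark 3.1.** Consequently, no admissible estimator with finitely many components settles at every tolerance on a class of stable systems that contains a rich FIR class of every order. The obstruction concerns uniform transients. It does not exclude almost sure convergence for each separate plant, which is the property studied in [1].

## 4. Two continuous selections of a real zero

In this section $I=[a,b]$ may be any compact interval. Let $\mathcal C$ be the set of continuous functions $f:I\to\mathbb R$ that satisfy $f(a)f(b)<0$ and vanish identically on no subinterval. Give $\mathcal C$ the uniform topology.

**Theorem 4.1.** *For every $\delta>0$ there are continuous maps $\varphi_1,\varphi_2:\mathcal C\to I$ such that each $f\in\mathcal C$ takes both signs on $I\cap(\varphi_m(f)-\delta,\varphi_m(f)+\delta)$ for at least one $m\in\{1,2\}$.*

The idea is to keep one of two markers near a root while the other moves. A sequence of such moves is a walk among the roots. The difficulty is to make the walks agree when several pairs of roots disappear together, and we solve this combinatorial problem first.

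A *walk* is a nonempty finite sequence of real numbers, taken modulo the reductions
$$
(\dots,x,x,\dots)\to(\dots,x,\dots),\qquad(\dots,x,y,x,\dots)\to(\dots,x,\dots).
$$
Walks are the homotopy classes of edge paths in a complete graph, and each has a unique reduced form. Walks with matching endpoints are multiplied by concatenation, and reversal gives the inverse.

A *formula* is a sequence of indices $W=(i_0,\dots,i_s)$. Its value at a tuple $z$ is $W(z)=(z_{i_0},\dots,z_{i_s})$. Write $\partial_jz$ for the tuple obtained by deleting $z_j$ and $z_{j+1}$.

**Lemma 4.1.** *There are formulas $W_{\ell,j}$, for odd $\ell\ge3$ and $1\le j<\ell$, and walks $T(z)$, for nondecreasing tuples $z$ of odd length, with the following properties. The formula $W_{\ell,j}$ uses indices in $\{1,\dots,\ell\}$, starts at $1$, and ends at the least index outside $\{j,j+1\}$. The walk $T(z)$ starts at $z_1$. If $z$ has length $\ell$ and $z_j=z_{j+1}$, then*
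$$
T(z)=W_{\ell,j}(z)\,T(\partial_jz).\tag{7}
$$

**Proof.** Put $T(z)=(z_1)$ for strictly increasing $z$, which includes all tuples of length one. Suppose that everything is defined for lengths below $\ell$. We construct $W_{\ell,1},W_{\ell,2},\dots$ so that the following holds.

$(P_j)$ For each nondecreasing $z$ of length $\ell$, the walk $W_{\ell,i}(z)T(\partial_iz)$ is the same for all $i\le j$ with $z_i=z_{i+1}$.

Once $(P_{\ell-1})$ holds, (7) defines $T$ without ambiguity on the remaining tuples of length $\ell$.

Take $W_{\ell,1}=(1,3)$ and $W_{\ell,2}=(1)$. If $z_1=z_2=z_3$, both values are trivial and $\partial_1z=\partial_2z$. Thus $(P_2)$ holds.

Let $j\ge3$ and assume $(P_{j-1})$. Let $E$ be the set of nondecreasing tuples of length $\ell$ with $z_j=z_{j+1}$. For $i<j$, put $E_i=\{z\in E:z_i=z_{i+1}\}$. Define formulas that start and end at index $1$ by
$$
R_i(z)=W_{\ell,i}(z)\,W_{\ell-2,j-2}(\partial_iz)\,W_{\ell-2,i}(\partial_jz)^{-1}\quad(i\le j-2),
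\qquad R_{j-1}=W_{\ell,j-1}.
$$
They satisfy
$$
R_i(z)\,T(\partial_jz)=W_{\ell,i}(z)\,T(\partial_iz),\qquad z\in E_i.\tag{8}
$$
For $i\le j-2$, this follows from (7) at length $\ell-2$ and the identity $\partial_i\partial_jz=\partial_{j-2}\partial_iz$. For $i=j-1$, it follows from $\partial_{j-1}z=\partial_jz$ on $E_{j-1}$. By (8), $(P_{j-1})$ and cancellation,
$$
R_i(z)=R_l(z)\quad\text{on }E_i\cap E_l.\tag{9}
$$

It remains to find one formula that agrees with $R_i$ on $E_i$ for every $i<j$. Define $\beta_i:E\to E_i$ by replacing $z_{i+1}$ with $z_i$. When $i=j-1$, replace $z_{j+1}$ with $z_i$ as well. The map $\beta_i$ is the identity on $E_i$. It leaves $z_1,\dots,z_i$ unchanged, and so maps $E_l$ into $E_l\cap E_i$ for $l<i$. Put
$$
V_0=(1),\qquad V_i(z)=R_i(\beta_iz)\,V_{i-1}(\beta_iz)^{-1}\,V_{i-1}(z).
$$
Each $V_i$ is a formula that starts and ends at index $1$.

We check by induction that $V_i=R_l$ on $E_l$ for all $l\le i$. On $E_i$, the last two factors cancel and leave $R_i(z)$. On $E_l$ with $l<i$, the induction hypothesis and (9) give
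$$
V_{i-1}(\beta_iz)=R_l(\beta_iz)=R_i(\beta_iz).
$$
The first two factors then cancel and leave $V_{i-1}(z)=R_l(z)$. Taking $W_{\ell,j}=V_{j-1}$ and using (8) proves $(P_j)$. ∎

For example, after reduction the construction gives $W_{5,3}=(1,5,2,1,3,5,1)$ and $W_{5,4}=(1,3,2,1)$.

**Proof of Theorem 4.1.** Step 1 reduces the problem to constructing a map on a cube. Steps 2, 3 and 4 define that map on the edges, the squares and the higher faces.

*Step 1:* The two possible signs of $f(a)$ split $\mathcal C$ into two open sets, exchanged by $f\mapsto-f$. We may thus assume that $f(a)<0<f(b)$. Choose an integer $n>(b-a)/\delta$ and rescale $I$ to $[0,n]$. Define
$$
v_i(f)=\frac{\int_{i-1}^if}{\int_{i-1}^i|f|},\qquad i=1,\dots,n.
$$
The map $v=(v_1,\dots,v_n)$ takes values in $[-1,1]^n$ and is continuous. Moreover, $|v_i(f)|<1$ exactly when $f$ takes both signs on $[i-1,i]$.

For a vertex $\sigma$ of the cube, put $\sigma_0=-1$, $\sigma_{n+1}=1$ and
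$$
S(\sigma)=\{i\in\{0,\dots,n\}:\sigma_i\ne\sigma_{i+1}\}.
$$
This set has odd size, and we also regard it as an increasing tuple. Flipping $\sigma_i$ replaces it by its symmetric difference with $\{i-1,i\}$. For a face $Q$ with a vertex $\sigma$, let
$$
L(Q)=S(\sigma)\cup\bigcup_{i\text{ free in }Q}[i-1,i],\qquad
K(Q)=\big(L(Q)\times[0,n]\big)\cup\big([0,n]\times L(Q)\big).
$$
These sets do not depend on the choice of $\sigma$, and they increase with $Q$.

Let $Q$ be the smallest face containing $v(f)$. Then $f$ takes both signs within distance $1$ of each point of $L(Q)$. This is clear for points in the free intervals. Any other point is an integer $i$ with $v_i(f)v_{i+1}(f)=-1$. Here $i=0$ and $i=n$ cannot occur, because $v_1(f)\ne1$ and $v_n(f)\ne-1$.

It therefore suffices to construct a continuous map $\Gamma:[-1,1]^n\to[0,n]^2$ with
$$
\Gamma(Q)\subset K(Q)\quad\text{for every face }Q,\tag{10}
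$$
and to take $(\varphi_1,\varphi_2)=\Gamma\circ v$.

*Step 2:* For $x,y\in[0,n]$, let $\lambda(x,y)$ be the polygonal path
$$
(x,x)\to(\min\{x,y\},\max\{x,y\})\to(y,y).
$$
It depends continuously on $(x,y)$, is constant if $x=y$, and is reversed when $x$ and $y$ are exchanged. It lies in $K(Q)$ whenever $x,y\in L(Q)$. By concatenation, any finite sequence in $L(Q)$ defines a path in $K(Q)$.

Map a vertex $\sigma$ to $(\min S(\sigma),\min S(\sigma))$. Consider an edge in direction $i$ whose endpoints have the sets $S$ and $S'$. There are two cases.

- If $S'$ arises by moving an element of $S$ between $i-1$ and $i$, use the path of the sequence $(\min S,\min S')$.
- Otherwise, after exchanging the endpoints if necessary, $S'=\partial_jS$ with $(S_j,S_{j+1})=(i-1,i)$. Use the path of the sequence $W_{|S|,j}(S)$, which runs from $\min S$ to $\min S'$.

This defines $\Gamma$ on the edges, in accordance with (10).

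*Step 3:* Let $Q$ be a square face. Let $\chi$ send each point of $L(Q)$ to the left endpoint of its connected component. The image of $\partial Q$ is the loop of a closed sequence in $L(Q)$. Sliding each entry $x$ to $\chi(x)$ deforms this loop within $K(Q)$.

After this deformation, the walk $\omega$ on an edge from $S$ to $S'$ satisfies
$$
T(\chi S)=\omega\,T(\chi S'),\tag{11}
$$
where $\chi$ acts on each entry of a tuple. In the first case of step 2, $\chi S=\chi S'$ and $\omega$ is trivial. In the second case, $\chi(i-1)=\chi(i)$, so (11) is (7). The relation also holds for the reversed edge and the inverse walk.

Applying (11) around the four edges shows that the product of their walks is trivial. The closed sequence therefore reduces to one point by deleting repetitions and backtracks. Each deletion is a homotopy within $K(Q)$. The loop is thus null-homotopic in $K(Q)$, and $\Gamma$ extends over $Q$.

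*Step 4:* For every face $Q$, the set $K(Q)$ is a finite subcomplex of the planar square grid. It collapses to a graph, since a topmost square can always be removed through its free upper edge. Every map from a sphere of dimension at least two into a graph is null-homotopic, because it lifts to a tree. Hence $\Gamma$ extends successively over the faces of dimensions $3,\dots,n$, preserving (10). ∎

## 5. Estimation of NMP zeros with the fewest components

We now show that both bounds of Theorem 3.1 are attained.

**Theorem 5.1.** *Let $\Theta\subset\mathcal P_d$ be compact.*

*(a) There is an admissible estimator with $M=\lceil d/2\rceil$ that settles at every tolerance.*

*(b) For each $\varepsilon>0$, there is an admissible estimator with $M=2$ that settles at tolerance $\varepsilon$.*

*In both cases any transition matrix with positive entries may be used. For every $N\ge1$ and $\theta\in\Theta$, almost surely there are finitely many jumps and $\hat w_n$ converges to a point of $Z(\theta)$.*

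**Proof.** Each run forms a preliminary estimate of the plant, tests whether the current component suits it, and then searches locally. Step 1 chooses the tests and starting points, and step 2 defines the recursion. Steps 3 and 4 analyze one run. Step 5 counts the jumps and proves convergence.

*Step 1:* Let $\Theta'\subset\mathcal P_d$ be a compact neighborhood of $\Theta$. Choose $\delta_0>0$ so that, for $\theta\in\Theta'$, every point of $Z(\theta)$ is at distance at least $2\delta_0$ from $a$ and $b$. It suffices to consider $\varepsilon\le\delta_0$. Put
$$
U(\theta,w)=\begin{cases}-p_\theta(b)p_\theta(w)&\text{in case (a)},\\ p_\theta(w)^2&\text{in case (b)},\end{cases}
\qquad F_\theta(w)=-\int_a^wU(\theta,w')\,dw'.
$$
We choose compact sets $A_1,\dots,A_M$ covering $\Theta'$ and continuous maps $\psi_m:\Theta'\to I$.

In case (a), the polynomial
$$
(1+\zeta)^d\,p_\theta\Big(\frac{a+b\zeta}{1+\zeta}\Big)
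$$
has leading coefficient $p_\theta(b)\ne0$ and constant term $p_\theta(a)\ne0$. Its $d$ complex roots are nonzero and, as a multiset, depend continuously on $\theta$. Apply to them the function
$$
\Psi(\zeta)=\frac{a(\operatorname{Re}\zeta)^++b|\zeta|^2}{(\operatorname{Re}\zeta)^++|\zeta|^2}.
$$
Positive roots are sent to the roots of $p_\theta$ in $I$, negative roots are sent to $b$, and conjugate roots have equal images. Let $\psi_m(\theta)$ be the $(2m-1)$th smallest image, counted with multiplicity, for $m=1,\dots,k$. Put
$$
A_m=\{\theta\in\Theta':F_\theta(\psi_m(\theta))=\min_IF_\theta\}.
$$

Since $F_\theta'(a)<0<F_\theta'(b)$, a minimizer $w$ of $F_\theta$ on $I$ is an interior point at which $F'_\theta$ changes from negative to positive. The number of roots of $p_\theta$ in $(a,w)$, with multiplicity, is therefore even. So is the number of images smaller than $w$. Hence $w=\psi_m(\theta)$ for some $m$, and the compact sets $A_m$ cover $\Theta'$.

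In case (b), apply Theorem 4.1 with $\delta=\varepsilon/3$. The two sets of $\theta$ on which its conclusion holds for $m=1$ and $m=2$ are open and cover $\Theta'$. Choose compact subsets $A_1,A_2\subset\Theta'$ of them that still cover $\Theta'$, and put
$$
\psi_m(\theta)=\max\{a,\varphi_m(p_\theta)-2\delta\}.
$$
On $A_m$, the second entry attains this maximum. By compactness, the sign changes persist under uniformly small perturbations. Thus, if $\kappa\in A_m$ and $|\theta-\kappa|$ is small enough,
$$
Z(\theta)\cap[\psi_m(\kappa)+\delta,\ \psi_m(\kappa)+3\delta]\ne\emptyset.\tag{12}
$$

In both cases, extend $\psi_m$ to a continuous map $\mathbb R^{d+1}\to I$.

*Step 2:* Let the input be standard Gaussian white noise, independent of $\{e_n\}$. Put $Y_n=y_n(u_{n-1},\dots,u_{n-1-d})^T$. The sequence $Y_n-\theta$ is stationary, centered and affine in $\theta$, and has all moments. It splits into $d+1$ subsequences, each of which is i.i.d. The law of the iterated logarithm gives an almost surely finite $\Lambda\ge1$ such that
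$$
\Big|\sum_{i\le n}(Y_i-\theta)\Big|\le\Lambda n^{2/3}\quad\text{for all }n\text{ and all }\theta\in\Theta.\tag{13}
$$

Choose a Lipschitz function $g\ge0$ supported in $[0,1/2]$ with $\int sg(s)\,ds=1$. The state is $(s,\mu,\kappa,v)\in\mathbb R\times\mathbb R^{d+1}\times\mathbb R^{d+1}\times\mathbb R$. In component $m$, the output is $\hat w=\psi_m(\kappa)+v$, and the update (1) is
$$
\begin{aligned}
s_{n+1-}&=s_n+\gamma_{n+1}(1-s_n),\\
\mu_{n+1-}&=\mu_n+\gamma_{n+1}(Y_{n+1}-\mu_n),\\
\kappa_{n+1-}&=\kappa_n+\gamma_{n+1}(1-s_n)g(s_n)\mu_n,\\
v_{n+1-}&=v_n+\gamma_{n+1}(2s_n-1)^+\,U(\mu_n,\hat w_n).
\end{aligned}
$$

Put $R=1+\max_\Theta|\theta|$. Let $D_m$ consist of the states with $|s|\le1$, $|\mu|\le R$, $|\kappa|\le R$ and $|v|\le2$ for which
$$
s\le\tfrac12\qquad\text{or}\qquad\big(\kappa\in A_m\ \text{ and }\ \psi_m(\kappa)+v\in I\big).
$$
This set is compact. It is connected, since decreasing $s$ joins each point to the convex part $s\le1/2$. Its reset point is the origin, which is interior. Translate the $M$ sets, together with their coordinates, to make them disjoint.

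The mean field $h$ is obtained by replacing $Y_{n+1}$ with $\theta$. It is continuous and triangular, and each equation is locally Lipschitz in its own variable. This gives (A1). Summation by parts and (13) bound the sums in (A2) by a constant times $\Lambda N^{-1/3}$. The estimator is therefore admissible.

*Step 3:* Consider a run that starts at time $n_0$, and put $N'=n_0+N$. During the run,
$$
s_n=\frac{n-n_0}{n+N},\qquad \mu_n=\frac1{n+N}\sum_{i=n_0+1}^nY_i,\qquad
|\mu_n-s_n\theta|\le\rho_n:=2\Lambda(n+N)^{-1/3}.\tag{14}
$$
The first time $n_1$ with $s_{n_1}>1/2$ satisfies $n_1+N=2N'+1$. Up to that time $v_n=0$, and from that time $\kappa_n$ is constant.

Fix $\bar\Lambda$ and work on the event $\{\Lambda\le\bar\Lambda\}$. Below, $o(1)$ refers to $N'\to\infty$, uniformly in $\theta$ and on this event. For $n\le n_1$, (14) and Riemann summation give
$$
\kappa_n=\sum_{i=n_0}^{n-1}(s_{i+1}-s_i)g(s_i)\mu_i=\theta\int_0^{s_n}sg(s)\,ds+o(1).
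$$
For large $N'$, the bounds on $\mu$ and $\kappa$ in $D_m$ are thus never violated, and there is no jump before $n_1$. The value $\kappa=\theta+o(1)$ computed at $n_1$ lies in $\Theta'$ and does not depend on $m$. The run continues past $n_1$ exactly when $\kappa\in A_m$. In that case we say that it *passes*.

For any run and any $n\ge n_1$ in it, Taylor's formula and (14) give
$$
F_\theta(\hat w_{n+1-})\le F_\theta(\hat w_n)-\gamma_{n+1}(2s_n-1)s_n^2\,U(\theta,\hat w_n)^2+c\,\gamma_{n+1}(\rho_n+\gamma_{n+1}).\tag{15}
$$
Here we used that $U$ is a quadratic form in its first argument. The letter $c$ denotes constants that depend only on the design.

*Step 4:* We show that, for large $N'$, a run that passes never ends and has error at most $\varepsilon$ for all $n\ge n_1$. To exclude a jump it suffices to keep $\hat w$ in $I$, since then $|v|\le2$.

In case (a), there is $\eta>0$ such that, for $\theta\in\Theta$ and $w\in I$,
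$$
F_\theta(w)\le\min_IF_\theta+\eta\quad\Longrightarrow\quad\operatorname{dist}(w,Z(\theta))\le\varepsilon.\tag{16}
$$
Otherwise, counterexamples with $\eta\to0$ would accumulate at a pair $(\theta,w)$ in which $w$ minimizes $F_\theta$. Then $p_\theta$ changes sign at $w$, so all nearby polynomials have a root near $w$, a contradiction.

Since $\kappa\in A_m$ and $\kappa=\theta+o(1)$, we have $F_\theta(\hat w_{n_1})\le\min_IF_\theta+o(1)$. The last terms in (15) also sum to $o(1)$. Hence (16) applies for as long as the run lasts, and keeps $\hat w_n$ at distance at least $\delta_0$ from $a$ and $b$. The steps have size $O(1/N')$, so the estimate never leaves $I$.

In case (b), choose a root $w_*$ in the set (12), and put $r_n=w_*-\hat w_n$. This sequence is nonincreasing and starts in $[\delta,3\delta]$. While $r_n\ge\rho_n$, (14) gives $p_{\mu_n}(\hat w_n)^2\le cr_n^2$. For large $N'$, we have $\rho_{n_1}\le\delta$ and $c\rho_n\le1/3$, and the map $r\mapsto r-c\gamma_{n+1}r^2$ is increasing on $[0,3\delta]$. Thus $r_n\ge\rho_n$ implies
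$$
r_{n+1}\ge\rho_n(1-\gamma_{n+1}/3)\ge\rho_n(1-\gamma_{n+1})^{1/3}=\rho_{n+1}.
$$
By induction, $\hat w_n$ stays in $[\psi_m(\kappa),w_*]\subset I$, within $3\delta=\varepsilon$ of $w_*$.

*Step 5:* Let $p_*=\min_{j,m}p_{jm}>0$, and condition on the input and the noise, which the jumps do not affect. The sets $A_m$ cover $\Theta'$, and the tested value $\kappa$ does not depend on the component. Therefore each jump with large $N'$ starts a passing run with conditional probability at least $p_*$.

If $N$ is large, this applies to every jump, and each failed run multiplies $N'$ by at most $3$. For all positive integers $J$ and all $\bar\Lambda$, it follows that
$$
\limsup_{N\to\infty}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta\Big\{\sup_{n\ge3^{J+1}N}\operatorname{dist}(\hat w_n,Z(\theta))>\varepsilon\Big\}
\le\mathbb P\{\Lambda>\bar\Lambda\}+(1-p_*)^J.
$$
This proves (3). In case (a), the design does not depend on $\varepsilon$.

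For fixed $N$, the same argument applies to all sufficiently late jumps. Hence there are almost surely finitely many jumps. Along the last run, the error terms in (15) are summable. It follows that $F_\theta(\hat w_n)$ converges and that
$$
\sum_n\gamma_{n+1}U(\theta,\hat w_n)^2<\infty.
$$
The increments of $\hat w_n$ tend to zero, so its limit points form an interval. The nonconstant polynomial $F_\theta$ is constant on this interval, which is therefore a single point $w\in I$. Since $\sum_n\gamma_n=\infty$, we have $U(\theta,w)=0$, that is, $w\in Z(\theta)$. ∎

## 6. Conclusion

For admissible estimators and rich compact classes of FIR plants, the number of components needed to settle near a real NMP zero has been determined. It is $\lceil d/2\rceil$ when one design must serve every tolerance. It is two when $d\ge3$ and a small tolerance is fixed in advance, and almost sure convergence to an exact zero is retained.

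The constructions minimize only the number of components. They use $2d+4$ state variables, in contrast to the two-parameter model of [1,6]. No bound is claimed on the cost of evaluating the selections in Theorem 4.1.
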